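# Optimal rates for conic constrained distributed optimization, cone by cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of Aybat and Yazdandoost Hamedani handles private constraints $A_ix-b_i\in\mathcal K_i$ at the rate $O(1/K)$, whatever the cones. We determine how far this rate can be improved for given cones. We consider deterministic methods that know the objective and access the $A_i$ through products, with the dimension of $x$ unrestricted. For all closed convex cones, the optimal error is given by the value of a geometric game. If the optimal value is known, the characterization is exact up to absolute constants in the error and the cost. Otherwise it loses one logarithmic factor in the cost. For cones of sufficiently large dimension, we obtain the rate $\Theta(1/K)$ for self-dual cones and $\Theta(K^{-3/2+1/p})$ for $\ell_p$-norm cones with $p\ge2$. The $d\times d$ spectral-norm cone has rate $\Theta(\sqrt d\,K^{-3/2})$ when $d\le K\le d^2/3$. For these cones we also find the optimal rate in communication rounds, on networks with two large and well separated groups of agents.

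## 1 Introduction

Let $\mathcal N=\{1,\dots,N\}$ be a set of agents on a static or time-varying network, who wish to solve

$$\Phi^*=\min_{x\in\mathbb R^n}\{\Phi(x):\ A_ix-b_i\in\mathcal K_i,\ i\in\mathcal N\}.\tag{1}$$

Here $\Phi$ is the sum of their convex objectives, $\mathcal K_i\subset\mathbb R^{m_i}$ is a closed convex cone, and only agent $i$ has access to $A_i$. The algorithms DPDA-S and DPDA-D of [1], which build on [2], use one product with $A_i$ and one with $A_i^\top$ per iteration. Suppose that $\|A_i\|\le\sigma_i$, that a solution has norm at most $R$, and that the multipliers have norms at most $r_i$. With tuned step sizes, the constraints contribute $O(R\sum_i\sigma_ir_i/K)$ to the error bound of [1] after $K$ iterations.

The cones enter that analysis through Moreau's decomposition, and the bound is the same for all of them. We ask for which cones it can be improved, and by how much.

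**Previous work.** For linear equations the order $1/K$ is optimal [3, 4]. Splitting a hard instance between distant agents gives communication lower bounds [5, 6], and decentralized problems with affine constraints are treated in [7].

Faster rates have recently been found in particular geometries. Games between a Euclidean ball and a simplex take $\tilde\Theta(\epsilon^{-2/3})$ products, by the lower bound of Kornowski and Shamir [8] and the algorithm of Karmarkar, O'Carroll and Sidford [9]. Up to logarithms, this is the rate $K^{-3/2}$ that we find for the $\ell_\infty$-norm cone, and [9] needs only bounded rows rather than a bounded spectral norm. The papers [10, 11, 12] show that small feasible sets, such as $\ell_p$ balls with $p<2$, improve first-order rates under Euclidean regularity. The exponents for a single $\ell_p$-norm cone are the conic counterparts of that phenomenon. We know of no earlier bounds that match for an arbitrary cone.

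**Contribution.** In the model of Section 1.1 we prove the following.

- Theorem 2.1 characterizes the optimal error for every tuple of cones. Its constants do not depend on the cones, the dimensions or $N$. One logarithmic factor in the cost appears when $\Phi^*$ is unknown.
- Theorem 2.3 gives a cone for which the order $1/K$ is optimal, although the bound obtained by embedding linear equations is only $O(K^{-3/2}\sqrt{\log K})$. General cones therefore need a new kind of hard instance.
- Theorem 3.1 gives lower and upper bounds in communication rounds. Theorem 4.1 evaluates the bounds, without logarithms, for self-dual cones and norm cones of large dimension.

Our lower bound modifies the difference chain of [3] and uses the splitting of [5, 6]. Our upper bound is a level method [13]. The idea that each product either advances the optimization or teaches the method about the matrix appears in [9], and an online game is used to bound oracle complexity in [10].

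### 1.1 Preliminary

Unmarked norms are Euclidean or spectral, and $P_U$ is the orthogonal projection onto a subspace $U$. We write $c,C$ for positive absolute constants, and $\asymp$ for equality up to such constants. For a cone $\mathcal K$ with polar $\mathcal K^\circ=-\mathcal K^*$, the distance to $\mathcal K$ is

$$d_{\mathcal K}(z)=\max_{y\in Y(\mathcal K)}\langle y,z\rangle,\qquad Y(\mathcal K)=\{y\in\mathcal K^\circ:\|y\|\le1\}.$$

Fix the cones and positive numbers $R,\sigma_i,r_i$, and put $a_i=\sigma_ir_i$.

**Assumption 1.1.** $\Phi$ is proper, closed and convex, and $\|A_i\|\le\sigma_i$. The Lagrangian $\Phi(x)+\sum_i\langle\theta_i,A_ix-b_i\rangle$, with $\theta_i\in\mathcal K_i^\circ$, has a saddle point with $\|x^*\|\le R$ and $\|\theta_i^*\|\le r_i$.

We measure suboptimality and infeasibility together:

$$\operatorname{err}(x)=|\Phi(x)-\Phi^*|+\sum_ir_i\,d_{\mathcal K_i}(A_ix-b_i).$$

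In [1] the weights are $\|\theta_i^*\|$, but the proof given there allows any larger weights.

**Definition 1.** An *$(S,V)$-method* is a deterministic procedure that knows all data except the matrices and runs in $S$ stages. In each stage, agent $i$ multiplies a batch of vectors by $A_i$ or $A_i^\top$. The batch may depend on all results obtained by all agents in earlier stages. Each agent computes at most $V$ products in total. The method then outputs a point $\hat x$. We let $\mathcal E(S,V)$ be the infimum over such methods of the supremum of $\operatorname{err}(\hat x)$ over all $n$ and all instances satisfying Assumption 1.1. We write $\mathcal E^*(S,V)$ when the method is also given $\Phi^*$.

On any network, $K$ iterations of DPDA-S or DPDA-D use $S=V=2K$. All computation other than the products is free, so the model isolates the cost of the constraints.

## 2 Iteration Complexity for Arbitrary Cones

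For a single cone, the game below is simple. One player chooses orthogonal vectors and tries to keep their convex hull away from the cone. The other may forbid $V$ directions along the way.

**Definition 2.** Let $I\subset\mathcal N$. A *blocker* and a *builder* play $S$ turns. In turn $t$, for each $i\in I$:

1. The blocker chooses a subspace $B_i^t\subset\mathbb R^{m_i}$ that contains $B_i^{t-1}$ and has dimension at most $V$.
2. The builder chooses $v_i^t$ with $\|v_i^t\|\le1$, orthogonal to $B_i^t$ and to $v_i^1,\dots,v_i^{t-1}$.

The builder then receives

$$\min\Big\{\sum_{i\in I}a_i\,d_{\mathcal K_i}\Big(\sum_t\lambda_tv_i^t\Big):\ \lambda\ge0,\ \sum_t\lambda_t=1\Big\}.$$

Let $\omega_I(S,V)$ be the value of this game, and let $\omega=\omega_{\mathcal N}$.

The value is defined by backward induction, so each player can guarantee it up to any positive tolerance. It is nonincreasing in $S$, since further turns only enlarge the convex hull.

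**Theorem 2.1.** *For any closed convex cones and any integers $V\ge S\ge1$,*

$$\mathcal E(S,V)\ \ge\ \mathcal E^*(S,V)\ \ge\ \frac{R\,\omega(S+1,V)}{6\sqrt{S+2}}.\tag{2}$$

*Conversely, with $L=\lceil C\log(2V)\rceil$,*

$$\mathcal E^*(4S,5V)\le\frac{8R\,\omega(S,V)}{\sqrt S},\qquad \mathcal E(LS,LV)\le\frac{20R\,\omega(S,V)}{\sqrt S}.\tag{3}$$

**Remark.** The hard instances are feasibility problems with bounded $\operatorname{dom}\Phi$. They also cover methods that return local points $x_i$, as in [1]. Give the whole objective to agent 1 and take $\hat x=x_1\in\operatorname{dom}\Phi$. Then (2) bounds from below the sum of the local infeasibility $\sum_ir_id_{\mathcal K_i}(A_ix_i-b_i)$ and the consensus violation $\sum_ia_i\|x_i-x_1\|$.

Two classical widths bound the game:

$$\beta_j(\mathcal K)=\max_{\dim E=j}\ \min_{z\in E,\,\|z\|=1}d_{\mathcal K}(z),\qquad \kappa_j(\mathcal K)=\min_{\dim U\le j}\ \max_{y\in Y(\mathcal K)}\|y-P_Uy\|.$$

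We set $\beta_j=0$ if $j$ exceeds the ambient dimension. The first width measures the angle by which a $j$-dimensional subspace can miss the cone. On such a subspace the conic constraint is a system of linear equations. The second is the Kolmogorov width of the set of multipliers.

**Lemma 2.2.** *For every closed convex cone, $\beta_j\ge\kappa_{4j}/(4\sqrt j)$. Moreover,*

$$\sum_{i\in I}a_i\beta_{S+V}(\mathcal K_i)\ \le\ \sqrt S\,\omega_I(S,V)\ \le\ \sum_{i\in I}a_i\kappa_V(\mathcal K_i).\tag{4}$$

Together with (2), this gives

$$\mathcal E(K,K)\ge cRK^{-3/2}\sum_ia_i\,\kappa_{8K+4}(\mathcal K_i).$$

Thus the rate of [1] cannot be improved beyond $K^{-3/2}$ unless the multipliers lie close to a subspace of dimension $O(K)$.

Neither side of (4) can replace the game. For the $\ell_\infty$-norm cone in large dimension, $\kappa_K\ge1/2$, because $Y(\mathcal K)$ contains all the points $(-1,\pm e_j)/\sqrt2$. Yet its rate is $K^{-3/2}$, by Theorem 4.1. The left side of (4) can fail almost as badly.

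**Theorem 2.3.** *Let $N=a_1=1$. For every $k\ge2$ there is a polyhedral cone with*

$$\beta_{k+1}\le C\sqrt{(\log k)/k}\qquad\text{and}\qquad\sqrt k\,\omega(k,k)\ge1/3.$$

*In particular, $\mathcal E(k-1,k)\ge cR/k$ for this cone.*

## 3 Static and Dynamic Network Topology

Fix a sequence of communication graphs. In each of $T$ rounds, an agent first computes products, adaptively if it wishes, and then sends arbitrary messages to its current neighbors. Each agent computes at most $V$ products in total. Let $\mathcal E_{\rm net}(T,V)$ be the optimal worst-case error of deterministic methods of this kind, with the same data known as in Definition 1.

The network has *flooding time* $D$ if any $D$ consecutive rounds suffice to relay a message from every agent to every other. Disjoint groups $I,J\subset\mathcal N$ are *$\Delta$-separated* if relaying a message from either group to the other always takes at least $\Delta$ rounds. On a static graph, we may take $D$ to be the diameter and $\Delta$ the distance between the groups.

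**Theorem 3.1.** *Let $I,J$ be $\Delta$-separated, let $T\ge D$, and put $S=\lceil T/\Delta\rceil$. For any closed convex cones,*

$$\frac{R\min\{\omega_I(S+1,V),\,\omega_J(S+1,V)\}}{6\sqrt{S+2}}\ \le\ \mathcal E_{\rm net}(T,V)\ \le\ \mathcal E(\lfloor T/D\rfloor,V).$$

## 4 Rates for Standard Cones

We consider two families of cones.

- A cone is *acute* if $\mathcal K\subset\mathcal K^*$. Examples are $\{0\}$, orthants, second-order cones, semidefinite cones and their products. For these put $\gamma(S,V)=1$.
- A *norm cone* with parameters $p\in[2,\infty]$ and $d\ge1$ is $\{(s,Z):\|Z\|_p\le s\}$. Here $Z$ is block diagonal with $d\times d$ blocks, $\|Z\|_p$ is the $\ell_p$ norm of its singular values, and the Euclidean structure is the Frobenius one. Taking $d=1$ gives the $\ell_p$-norm cone. One block with $p=\infty$ gives the spectral-norm cone. For these put

$$\gamma(S,V)=\big(\max\{1,\min\{S,V/d\}\}\big)^{1/p-1/2}.$$

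**Theorem 4.1.** *Suppose each $\mathcal K_i$ belongs to one of these families, and let $\gamma_i$ be its factor. For $V\ge S\ge1$ put*

$$\psi(S,V)=\frac RS\sum_ia_i\gamma_i(S,V).$$

*Then $\mathcal E(S,V)\le C\psi(S,V)$. Assume further that $m_i\ge48V$ for acute cones, that $m_i>3V$ for norm cones, and that $m_i>18SV$ for norm cones with $V>d_iS$. Then the following hold.*

*(i) $\mathcal E(S,V)\asymp\psi(S,V)$.*

*(ii) In the setting of Theorem 3.1, with $S=\lceil T/\Delta\rceil$, suppose that $\Delta\ge\alpha D$ and that each of $I,J$ carries at least a fraction $\alpha>0$ of $\sum_ia_i\gamma_i$. Then $\mathcal E_{\rm net}(T,V)$ equals $\psi(S,V)$ up to factors depending only on $\alpha$.*

For $N\ge2$ agents with equal cones and weights on a path, cycle, star or complete graph, $\alpha$ is an absolute constant. The table lists the resulting optimal orders of the error, divided by $R\sum_ia_i$, under the dimension conditions of the theorem.

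| Cone | $S=V=K$ | $T$ rounds, $V=2T$ |
|---|---|---|
| acute | $1/K$ | $D/T$ |
| $\ell_p$ norm | $K^{-3/2+1/p}$ | $(D/T)^{3/2-1/p}$ |
| spectral norm | $\sqrt d\,K^{-3/2}$, for $d\le K\le d^2/3$ | $D\sqrt d\,T^{-3/2}$, for $2D\le d\le T\le d^2/6$ |

The methods attaining these rates solve a convex program between stages and share their products among the agents. They show that the lower bounds are sharp, but they lack the cheap iterations and the privacy of DPDA. We leave open whether the factor $L$ in (3) can be removed for all cones, and how to close the gap in Theorem 3.1 in general.

## 5 Appendix

### 5.1 Proof of Lemma 2.2

Let $E_i$ attain $\beta_{S+V}(\mathcal K_i)$, ignoring agents for which this width is zero. Each move must satisfy fewer than $S+V$ linear conditions, so the builder can always choose a unit vector in $E_i$. Then

$$d_{\mathcal K_i}\Big(\sum_t\lambda_tv_i^t\Big)\ge\beta_{S+V}(\mathcal K_i)\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^S.\tag{5}$$

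Since $\|\lambda\|\ge S^{-1/2}$ on the simplex, the left inequality of (4) follows.

For the right inequality, the blocker starts with a subspace attaining $\kappa_V(\mathcal K_i)$. The average of the $v_i^t$ is orthogonal to that subspace and has norm at most $S^{-1/2}$. Its inner product with any $y\in Y(\mathcal K_i)$ is therefore at most $\kappa_V(\mathcal K_i)S^{-1/2}$.

The remaining claim uses Auerbach's maximal volume argument. Suppose $\kappa=\kappa_{4j}(\mathcal K)>0$, and choose $y_1,\dots,y_{4j}\in Y(\mathcal K)$ spanning a parallelepiped of maximal volume. Each $y_l$ is a farthest point of $Y(\mathcal K)$ from the span of the others, so its distance from that span is at least $\kappa$. The dual basis $f_1,\dots,f_{4j}$ in their span thus satisfies $\|f_l\|\le1/\kappa$.

Let $G$ have the $2j$ independent columns $f_{2l-1}-f_{2l}$. Since $\|G\|_F^2\le8j/\kappa^2$, there is a $j$-dimensional subspace on which $\|G\xi\|\le\sqrt8\|\xi\|/\kappa$. The numbers $\langle y_l,G\xi\rangle$ are the coordinates of $\xi$ and their negatives. On that subspace, therefore,

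$$d_{\mathcal K}(G\xi)\ge\|\xi\|_\infty\ge\frac{\|\xi\|}{\sqrt{2j}}\ge\frac{\kappa\|G\xi\|}{4\sqrt j}.\qquad\square$$

### 5.2 Proof of the lower bounds in Theorems 2.1 and 3.1

In the chain of [3], the residual is a combination of hidden vectors with coefficients of either sign. We choose a domain that forces these coefficients to be almost nonnegative. Only the convex hull of the hidden vectors then has to avoid the cone.

Put $k=S+1$. For Theorem 2.1, time counts stages, and we set $I_t=\mathcal N$ and $\tau_t=t$. For Theorem 3.1, time counts rounds, $I_t$ alternates between $I$ and $J$, and $\tau_t=1+(t-1)\Delta$. In both cases a run ends before time $\tau_k$, and the following holds.

> **(H)** Suppose two instances differ only in the matrices of $I_t$, and their runs agree before time $\tau_t$. Then the agents of $I_{t+1}$ multiply the same vectors in both runs before time $\tau_{t+1}$.

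In the first case, this is because a batch depends only on earlier stages. In the second, a discrepancy originating in $I_t$ needs $\Delta$ rounds to reach $I_{t+1}$.

Fix a method, which we may assume obeys its budgets on all inputs, and fix $\eta\in(0,1/2]$.

*The objective.* Take a complete $M$-ary tree of depth $k$, where $M\ge k(NV+1)/\eta^2$. Index the coordinates of $\mathbb R^n$ by its nodes, and put $\rho=R/(2\sqrt{k+1})$. Let $\mathcal P$ be the convex hull of the vectors $\rho\sum_{\nu\in\pi}e_\nu$, where $\pi$ ranges over the root-to-leaf paths. Let $\Phi$ be the indicator function of the set of points within distance $\eta R$ of $\mathcal P$. This set lies in the ball of radius $R$. Set $b_i=0$, and tell the method that $\Phi^*=0$.

*The matrices.* We construct a path $\nu_0,\dots,\nu_k$ from the root, vectors $u_0=e_{\nu_0},u_1,\dots,u_k$, and moves $v_i^t$ for $i\in I_t$. Set $v_i^t=0$ for $i\notin I_t$. *Run $t$* denotes the complete run of the method on the matrices

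$$A_i^{(t)}=\frac{\sigma_i}3\sum_{s=1}^tv_i^s(u_{s-1}-u_s)^\top .$$

Given run $t-1$, we make two choices.

First, let $Q$ be the span of its output and of all vectors it multiplies by any $A_i$. Since $\dim Q\le NV+1$, some child $\nu_t$ of $\nu_{t-1}$ has $\|P_Qe_{\nu_t}\|^2\le(NV+1)/M$. Put $u_t=e_{\nu_t}-P_Qe_{\nu_t}$.

Second, for $i\in I_t$, let $B_i^t$ be the span of the vectors multiplied by $A_i^\top$ before time $\tau_t$ in run $t-1$. Let $(v_i^t)_{i\in I_t}$ be the reply of an $\eta$-optimal builder to these subspaces. In the network case, $I$ and $J$ have separate builders, each playing only the turns of its own group.

We claim that runs $t-1$ and $t$ agree before time $\tau_t$. This is vacuous for $t=1$. For $t\ge2$, consider the products of $I_t$ before time $\tau_t$ in run $t-1$. By induction and (H), the same vectors are multiplied in run $t-2$. Those multiplied by $A_i$ are thus orthogonal to both $u_{t-1}$ and $u_t$. Those multiplied by $A_i^\top$ are orthogonal to $v_i^t$. The new rank-one term therefore changes none of these products, which proves the claim.

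The same induction shows that each agent's subspaces $B_i^t$ are nested. They have dimension at most $V$, so they are legal moves of the blocker.

Take $A_i=A_i^{(k)}$. Runs $k-1$ and $k$ agree throughout, so the output satisfies $\langle u_k,\hat x\rangle=0$.

*Admissibility.* Let $U=[u_0,\dots,u_k]$ and $E=[e_{\nu_0},\dots,e_{\nu_k}]$. By the choice of $M$, $\|U-E\|\le\eta$. Hence $\|A_i\|\le\frac{\sigma_i}3\cdot2(1+\eta)\le\sigma_i$.

Since $\|U^\top E-\mathrm{Id}\|\le\eta$, the point $x^*=\rho E(U^\top E)^{-1}\mathbf 1$ satisfies

$$\|x^*-\rho E\mathbf 1\|\le\frac\eta{1-\eta}\cdot\frac R2\le\eta R.$$

As $\rho E\mathbf 1\in\mathcal P$, we have $\Phi(x^*)=0$. Also $U^\top x^*=\rho\mathbf 1$, so $A_ix^*=0$. Assumption 1.1 holds with $\theta^*=0$, and indeed $\Phi^*=0$.

*The error.* We may assume $\hat x\in\operatorname{dom}\Phi$, since otherwise the error is infinite. Choose $x'\in\mathcal P$ within $\eta R$ of $\hat x$, and put $f=E^\top x'$. Then $\|U^\top\hat x-f\|\le2\eta R$, and in particular $f_k\le2\eta R$.

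Every path through a node also passes through its parent, so $\rho=f_0\ge f_1\ge\dots\ge f_k$. The numbers $\lambda_t=f_{t-1}-f_t$ are thus nonnegative, with sum at least $\rho-2\eta R$. Moreover,

$$\Big\|A_i\hat x-\frac{\sigma_i}3\sum_t\lambda_tv_i^t\Big\|\le2\sigma_i\eta R.$$

Let $\bar\omega$ be $\omega(k,V)$ in the first case and $\min\{\omega_I(k,V),\omega_J(k,V)\}$ in the second. Each builder played at most $k$ turns, and so secured at least $\bar\omega-\eta$. Distance to a cone is positively homogeneous and 1-Lipschitz, so

$$\operatorname{err}(\hat x)\ge\frac{\bar\omega-\eta}3\sum_t\lambda_t-2\eta R\sum_ia_i .$$

As $\eta\to0$, the right side tends to $\bar\omega\rho/3=R\bar\omega/(6\sqrt{S+2})$. $\square$

### 5.3 Proof of the upper bounds in Theorems 2.1 and 3.1

The upper bound in Theorem 3.1 follows by flooding all results after each stage. To prove (3), define

$$F(x)=\Phi(x)+2\sum_ir_id_{\mathcal K_i}(A_ix-b_i).$$

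The saddle point gives $\Phi(x)-\Phi^*\ge-\sum_ir_id_{\mathcal K_i}(A_ix-b_i)$. Consequently,

$$\min_{\|x\|\le R}F(x)=\Phi^*,\qquad\operatorname{err}(x)\le2(F(x)-\Phi^*).\tag{6}$$

We first construct a test for a given level, and then search over levels.

**Lemma 5.1.** *Let $\delta>4\omega(S,V)$ and $\epsilon=R\delta/\sqrt S$. For any $\ell\in\mathbb R$, a procedure with $4S$ stages and $V+4S$ products per agent either finds $x$ with $F(x)\le\ell$, or certifies that $\Phi^*>\ell-\epsilon$.*

*Proof.* Write $\mathcal Y=\prod_i2r_iY(\mathcal K_i)$ and $A^\top y=\sum_iA_i^\top y_i$. For $y\in\mathcal Y$ and $w\in\mathbb R^n$, define the known concave function

$$h(y,w)=\min_{\|x\|\le R}\{\Phi(x)+\langle w,x\rangle\}-\sum_i\langle b_i,y_i\rangle.$$

For every subspace $X\subset\mathbb R^n$, Fenchel duality gives

$$\min_{x\in X,\ \|x\|\le R}F(x)=\sup\{h(y,w):\ y\in\mathcal Y,\ w-A^\top y\perp X\}.\tag{7}$$

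There is no duality gap, because the conjugate of the restriction of $\Phi$ to the ball is finite everywhere [14, Theorem 31.1].

Fix a blocker strategy that keeps the payoff below $\delta/4$. The procedure plays the builder against it, and maintains two kinds of subspaces.

- On $X\subset\mathbb R^n$, every $A_i$ is known. Initially $X=\{0\}$.
- On $U_i\subset\mathbb R^{m_i}$, the matrix $A_i^\top$ is known. It is spanned by the current blocked subspace and the builder's earlier moves. A first stage computes $A_i^\top$ on $B_i^1$.

Write $P_i=P_{U_i}$ and $P_i^\perp=\mathrm{Id}-P_i$. The following set and function are determined by the products computed so far:

$$\mathcal Z=\{(y,w):\ y\in\mathcal Y,\ w-A^\top y\perp X,\ h(y,w)\ge\ell\},$$

$$\varphi(y,w)=\Big\|w-\sum_iA_i^\top P_iy_i\Big\|+\sum_i\sigma_i\|P_i^\perp y_i\|.$$

The convex set $\mathcal Z$ only shrinks as $X$ grows. If it is empty, we minimize $F$ over the ball of radius $R$ in $X$ and stop. By (7), the minimizer has $F\le\ell$. Otherwise we take one of the following steps, each of which uses two stages.

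*Residual step.* Suppose some $(y,w)\in\mathcal Z$ has $\varphi(y,w)<\delta$. Record this pair and compute $e=w-A^\top y$. Then $e\perp X$ and $\|e\|\le\varphi(y,w)<\delta$. Compute every $A_ie$ and add $e$ to $X$.

*Game step.* Suppose instead that $\varphi\ge\delta$ on $\mathcal Z$. Write each norm in $\varphi$ as a maximum over a compact ball, and apply the minimax theorem. This gives $u$ with $\|u\|\le1$, and $\xi_i\perp U_i$ with $\|\xi_i\|\le\sigma_i$, such that

$$\Big\langle u,w-\sum_iA_i^\top P_iy_i\Big\rangle+\sum_i\langle\xi_i,y_i\rangle\ge\delta\qquad\text{on }\mathcal Z.$$

Compute every $A_iu$, add $u$ to $X$, and put

$$v_i=\frac{P_i^\perp A_iu+\xi_i}{2\sigma_i}.$$

Then $\|v_i\|\le1$ and $v_i\perp U_i$, so $(v_i)$ is a legal move. On the new set $\mathcal Z$ we have $\langle u,w\rangle=\sum_i\langle A_iu,y_i\rangle$, and therefore

$$\sum_i2\sigma_i\langle v_i,y_i\rangle\ge\delta.\tag{8}$$

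Play this move. Then update $U_i$ by computing $A_i^\top$ on $v_i$ and on any newly blocked directions.

After $S$ game steps, $\mathcal Z$ is empty. Indeed, a remaining pair would satisfy all $S$ inequalities (8). For every $\lambda$ in the simplex we would get

$$\delta\le\sum_i2\sigma_i\Big\langle\sum_t\lambda_tv_i^t,y_i\Big\rangle\le4\sum_ia_id_{\mathcal K_i}\Big(\sum_t\lambda_tv_i^t\Big),$$

contrary to the blocker's guarantee.

After $S$ residual steps we also stop. Let $(\bar y,\bar w)$ be the average of the recorded pairs. Their residuals are mutually orthogonal, so $\|\bar w-A^\top\bar y\|<\delta/\sqrt S$. Concavity of $h$ and feasibility of $x^*$ give

$$\ell\le h(\bar y,\bar w)\le\Phi^*+\sum_i\langle\bar y_i,A_ix^*-b_i\rangle+\langle\bar w-A^\top\bar y,x^*\rangle<\Phi^*+\epsilon.$$

There are at most $2S-1$ steps. Each uses two products per agent, apart from the at most $V$ products spent in total on blocked directions. $\square$

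We now prove (3). If $\Phi^*$ is known, take $\ell=\Phi^*+\epsilon$. The second outcome of the test is then impossible, so (6) gives error at most $2\epsilon$. Letting $\delta\downarrow4\omega$ proves the first bound.

For unknown $\Phi^*$, a *bracket* consists of numbers $\ell^-,\ell^+$ and a point $x$ with $\ell^-\le\Phi^*$ and $F(x)\le\ell^+$. Its length is $g=\ell^+-\ell^-$, and $\operatorname{err}(x)\le2g$. Testing the level $(\ell^-+\ell^++\epsilon)/2$ gives a bracket of length $(g+\epsilon)/2$ in either outcome. Each test thus halves $g-\epsilon$.

To obtain a first bracket, compute $A_i^\top$ on a subspace $W_i$ attaining $\kappa_j(\mathcal K_i)$. This determines $P_{W_i}A_i$. Replacing every $A_i$ by $P_{W_i}A_i$ changes $F$ on the ball by at most $2R\sum_ia_i\kappa_j(\mathcal K_i)$. Minimizing the modified function therefore gives a bracket of length

$$g_0=4R\sum_ia_i\kappa_j(\mathcal K_i).\tag{9}$$

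Take $j=4(S+V)$. By Lemma 2.2, $g_0\le16R\sqrt{S(S+V)}\,\omega(S,V)$. If $\omega=0$, we are done. Otherwise take $\delta=5\omega$, so that $g_0/\epsilon\le5V^{3/2}$. After $O(\log 2V)$ tests the length is at most $2\epsilon$, and the error is at most $4\epsilon=20R\omega/\sqrt S$. $\square$

### 5.4 Proof of Theorem 2.3

Take a complete $8k^2$-ary tree of depth $k$, with one coordinate for each non-root node. For each root-to-leaf path $\pi$, let $y_\pi$ be its indicator vector divided by $\sqrt k$, so that $\|y_\pi\|=1$. Define

$$\mathcal K=\{(s,z):\langle y_\pi,z\rangle\le s\ \text{ for all }\pi\}.$$

Then

$$\max_\pi\langle y_\pi,z\rangle/\sqrt2\ \le\ d_{\mathcal K}(0,z)\ \le\ \max_\pi|\langle y_\pi,z\rangle|.$$

The builder plays vectors $(0,z^t)$ while walking down the tree. The rules require $z^t$ to be orthogonal to a subspace $Q$ of dimension at most $2k$. Some child $\nu$ of the current node has $\|P_Qe_\nu\|^2\le1/(4k)$. The builder moves there and takes $z^t=e_\nu-P_Qe_\nu$. For the final path, $\langle y_\pi,z^t\rangle\ge1/(2\sqrt k)$ for all $t$. The payoff is therefore at least $1/\sqrt{8k}\ge1/(3\sqrt k)$. The bound on $\mathcal E(k-1,k)$ follows from (2).

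Now take any subspace of dimension $k+1$. It contains $\{0\}\times E$ for some $E$ of dimension $k$. Call a non-root node *heavy* if the sum of $\|P_Ee_\mu\|^2$ over its subtree exceeds $1/k$. The sum over the whole tree is $k$. Hence there are at most $k^2$ heavy nodes on each level, and at most $k^3$ in all.

The heavy nodes of a path form an initial segment. Split $y_\pi=y'+y''$, with $y'$ supported on that segment. There are at most $k^3$ nonzero possibilities for $y'$. The vector $y''$ is zero or supported in the subtree of a node that is not heavy, so $\|P_Ey''\|\le k^{-1/2}$.

A uniformly random unit vector $z\in E$ satisfies $\Pr(|\langle y',z\rangle|>s)\le2e^{-ks^2/2}$. By a union bound, some unit $z\in E$ has

$$d_{\mathcal K}(0,z)\le\sqrt{2\log(4k^3)/k}+k^{-1/2}.\qquad\square$$

### 5.5 Proof of Theorem 4.1

We give a strategy for each player, and then remove the logarithm from the search over levels.

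**Lemma 5.2.** *For the cones of Theorem 4.1 and $V\ge S\ge1$, we have $\sqrt S\,\omega(S,V)\le3\sum_ia_i\gamma_i(S,V)$.*

*Proof.* Take $\lambda$ uniform and treat each agent separately. For an acute cone, it suffices that the average move has norm at most $S^{-1/2}$.

For a norm cone, first block the scalar coordinate. Let $Z$ be the running sum of the moves, so that $\|Z\|_F^2\le S$ at all times. Put $\vartheta=2\sqrt{dS/V}$.

Before each turn, *freeze* every singular pair of the unfrozen part of $Z$ whose singular value exceeds $\vartheta$, working block by block. Freezing a pair $(u,u')$ means blocking all matrices $uq^\top$ and $qu'^\top$ in its block, which takes at most $2d-1$ directions. Every later move $H$ satisfies $H^\top u=0$ and $Hu'=0$, so the pair and its singular value never change again.

Fewer than $S/\vartheta^2=V/(4d)$ pairs are ever frozen, so the budget is respected. The unfrozen part has spectral norm at most $\vartheta$ before each move and at most $\vartheta+1$ after it. Thus all singular values of the final $Z$ are at most $\min\{\sqrt S,\vartheta+1\}$. By interpolation,

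$$\|Z\|_p\le\sqrt S\,\min\big\{1,\ 2\sqrt{d/V}+S^{-1/2}\big\}^{1-2/p}\le3\sqrt S\,\gamma(S,V).$$

Finally, $d_{\mathcal K}(0,Z/S)\le\|Z\|_p/S$. $\square$

**Lemma 5.3.** *Under the dimension conditions of Theorem 4.1, a builder playing $k=S+1$ turns against budget $V$ can ensure that*

$$d_{\mathcal K_i}\Big(\sum_t\lambda_tv_i^t\Big)\ge\tfrac14\gamma_i(S,V)\|\lambda\|\qquad\text{for all }i\text{ and all }\lambda\in\mathbb R^k.$$

*Proof.* We drop the index $i$. Since $k+V\le3V$, by (5) it suffices in the first two cases below to show that $\beta_{3V}\ge\gamma/4$.

*Acute cones.* Let $g$ be a standard Gaussian vector in $\mathbb R^m$. Since $-\mathcal K\subset\mathcal K^\circ$, Moreau's decomposition and the symmetry of $g$ give $\mathbb E\,d_{\mathcal K}(g)^2\ge m/2$. Let

$$w=\mathbb E\max\{\langle y,g\rangle:y\in\mathcal K^\circ,\ \|y\|=1\}\ge0.$$

By [15, Proposition 10.2], $w^2\ge\mathbb E\,d_{\mathcal K}(g)^2-1\ge m/2-1$. For a standard Gaussian $m\times j$ matrix $G$, Gordon's inequalities [16] give

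$$\mathbb E\min_{\|x\|=1}d_{\mathcal K}(Gx)\ge w-\sqrt j,\qquad\mathbb E\|G\|\le\sqrt m+\sqrt j.$$

For $j=3V$ and $m\ge48V$, the first bound is at least $0.44\sqrt m$ and the second is at most $1.25\sqrt m$. Hence some $G$ satisfies $d_{\mathcal K}(Gx)>\|G\|/3$ for all unit $x$. Its range shows that $\beta_{3V}\ge1/3$.

*Norm cones with $V\le dS$.* For every norm cone, $\|\cdot\|_p\le\|\cdot\|_F$ implies

$$d_{\mathcal K}(0,Z)\ge\|Z\|_p/\sqrt2.\tag{10}$$

Consider the matrices supported on $j=\lceil3V/d\rceil$ fixed rows. They form a subspace of dimension at least $3V$ and have rank at most $j\le4\max\{1,V/d\}$. Thus $\|Z\|_p\ge j^{1/p-1/2}\|Z\|_F\ge\gamma\|Z\|_F/2$ on this subspace, and (10) gives $\beta_{3V}\ge\gamma/3$.

*Norm cones with $V>dS$.* Now $\gamma=S^{1/p-1/2}$. The builder keeps the scalar coordinate zero. In turn $t$, the matrix played must be orthogonal to a subspace $Q$ of dimension at most $2V$. At least $16SV$ matrix units are still unused, so one of them, $E_t$, has

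$$\|P_QE_t\|_F^2\le\frac1{8S}\le\frac1{4k}.$$

The builder plays $Z_t=E_t-P_QE_t$. Put $Z=\sum_t\lambda_tZ_t$ and $W=\sum_t\lambda_tE_t$. Then $\|Z-W\|_F\le\|\lambda\|/2$, so $\langle Z,W\rangle\ge\|\lambda\|^2/2$.

As $W$ has rank at most $k$, its dual norm is at most $k^{1/2-1/p}\|\lambda\|$. Hence $\|Z\|_p\ge k^{1/p-1/2}\|\lambda\|/2$. The claim follows from $k\le2S$ and (10). $\square$

We can now prove Theorem 4.1. Lemma 5.3 gives

$$\omega_I(S+1,V)\ge\frac{\sum_{i\in I}a_i\gamma_i(S,V)}{4\sqrt{S+1}}$$

for every $I$. The lower bounds in (i) and (ii) then follow from Theorems 2.1 and 3.1.

For the upper bound, let $j_0=\lceil\log_2S\rceil$. For $0\le j\le j_0$ put

$$S_j=\lceil2^{-j}S\rceil,\qquad V_j=\lceil2^{-j}V\rceil,\qquad\epsilon_j=13\,\psi(S_j,V_j).$$

By Lemma 5.2, the test of Lemma 5.1 is available with parameters $(S_j,V_j)$ and tolerance $\epsilon_j$. The formula for $\gamma$ gives $\epsilon_{j+1}\le2^{3/2}\epsilon_j$ and $\epsilon_{j_0}=13R\sum_ia_i$.

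Formula (9) with trivial subspaces gives a bracket of length at most $4R\sum_ia_i\le2\epsilon_{j_0}$, without any products. Given a bracket of length at most $2\epsilon_{j+1}\le6\epsilon_j$, three tests with parameters $(S_j,V_j)$ reduce its length to at most $2\epsilon_j$. Descending to $j=0$ therefore gives error at most $52\psi(S,V)$, using at most $CS$ stages and $CV$ products.

Dividing $S$ and $V$ by $C$ changes $\psi$ by a bounded factor, and for $S<C$ the initial bracket already suffices. Thus $\mathcal E(S,V)=O(\psi(S,V))$, which completes (i).

In (ii) we have $\alpha S/4\le\lfloor T/D\rfloor\le S$. Theorem 3.1 then bounds $\mathcal E_{\rm net}(T,V)$ by $O(\psi(\lfloor T/D\rfloor,V))=O(\alpha^{-3/2}\psi(S,V))$. $\square$
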